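\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\EE{\mathcal{E}}
\def\D{\mathrm{d}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\im}{Im}

\title{The sharp radius for convolution roots and for extension of isotropic positive definite kernels on spheres and projective spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a sphere, or any compact two-point homogeneous space, of dimension $d\ge2$ and diameter $\pi$, and let $0<c<\pi$. We prove that every continuous isotropic positive definite function on $M$ that vanishes beyond distance $c$ has the form $u*u-\Delta(v*v)$, with $u$ and $v$ isotropic and supported in a ball of radius $(\pi+c)/2$. No smaller radius serves for all such functions, even if arbitrarily many non-isotropic roots are allowed. The Euclidean radius is $c/2$; on spheres, functions of arbitrarily short range can thus require almost a hemisphere. Dually, a continuous isotropic function that is positive definite on a ball of radius $r\in(\pi/2,\pi)$ agrees on $[0,2r-\pi]$ with one that is positive definite on $M$. This interval cannot be enlarged in general, and for $r<\pi/2$ even the germ at the origin may fail to extend. These are the sharp compact counterparts of the theorems of Boas--Kac, Krein and Rudin.
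\end{abstract}

\section{Introduction}

Locally supported positive definite functions on spheres have received sustained attention since the survey \cite{gneiting}; see for instance \cite{agp,ge,hz,lu-spd,xu,ziegel}. They serve as covariance tapers, as localization functions in data assimilation, and as basis functions with sparse interpolation matrices. A standard way to build one is to convolve a kernel supported in a small cap with itself \cite{estrade,schreiner}. The corresponding Gaussian field is a local average of white noise.

In Euclidean space this construction is essentially exhaustive. Boas and Kac \cite{boaskac} showed that a positive definite function supported in $[-c,c]$ has a convolution root supported in $[-c/2,c/2]$. Rudin \cite{rudin} obtained the same radius for smooth radial functions on $\RR^d$ by allowing sums of such convolutions. He deduced that a radial function which is positive definite on a ball extends to the whole space, as Krein \cite{krein} had shown on the line. Nussbaum \cite{nussbaum} treated the extension problem on noncompact symmetric spaces of rank one. Ehm, Gneiting and Richards \cite{egr} characterized the radial functions having a single root, and used Rudin's representation to find the least curvature at the origin of a correlation function with given range.

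Arafat, Gregori and Porcu \cite{agp} gave lower bounds for that curvature on spheres, and singled out convolution roots as the obstacle to a Euclidean-style solution. Ziegel \cite{ziegel} had proved that roots always exist when no condition is put on the support, a result extended to compact Gelfand pairs in \cite{ramabulana}. She asked whether roots with half the support exist. (A nonexistence result is attributed to her in \cite{agp}, but the arXiv version of \cite{ziegel} leaves the question open.) On the side of extension, Lu \cite{lu-domain} showed that a function which is positive definite on a proper closed subset need not itself be positive definite on the whole space.

This paper determines what replaces the Euclidean theorems. On every compact two-point homogeneous space of dimension $d\ge2$ and diameter $\pi$, and for every range $c\in(0,\pi)$, the least radius that serves for all continuous isotropic positive definite functions is
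\[
\frac{\pi+c}{2}\qquad\text{instead of}\qquad\frac c2 .
\]
Two isotropic roots suffice at this radius (Theorem \ref{th:root}). For each smaller radius there is a smooth function admitting no family of roots at all (Theorem \ref{th:sharp}). In particular, Ziegel's question has a negative answer, and the loss does not disappear as $c\to0$. The dual statement is that positive definiteness on a ball of radius $r<\pi$ guarantees a global extension from the distances up to $\max(2r-\pi,0)$, and no further (Theorem \ref{th:ext}). We do not compute the curvature constant of \cite{agp}; our results show that the representation behind its Euclidean computation is unavailable.

The closest analogue we know is discrete. A nonnegative polynomial of degree $k$ on $\{0,1\}^n$ is a sum of squares of polynomials of degree about $(n+k)/2$ \cite{fsp,sakaue}, and matching lower bounds are known \cite{grigoriev,klm,laurent}. The chordal decomposition used in \cite{fsp} has a simple counterpart on spheres (Remark \ref{rem:kriging}), but it neither produces isotropic roots nor applies to projective spaces. Our proof rests instead on an interpolation formula for the Schoenberg coefficients. Our counterexamples have zeros at pairs of adjacent points of the spectrum, a device familiar from those lower bounds and from the periodic Tur\'an problem \cite{ivanov}.

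Section \ref{sec2} collects notation and three lemmas on entire functions. Section \ref{sec3} states the two problems and solves them. Section \ref{sec4} extends the lower bound to nonlinear local constructions, and exhibits on spheres explicit nonnegative perturbations of the cap model that require almost a hemisphere.

\section{The class $\Psi$ and the interpolation of Schoenberg coefficients}\label{sec2}

Throughout, $M$ is the unit sphere $\SS^d$, a real, complex or quaternionic projective space, or the Cayley plane, of real dimension $d\ge2$. The geodesic distance $\theta$ is scaled so that the diameter is $\pi$, and $\D x$ is the invariant probability measure. We write $B(x,r)$ for a closed ball, fix a point $o$, and put $B_r=B(o,r)$. A function $f$ on $[0,\pi]$ is identified with the \emph{zonal} function $f(\theta(o,\cdot))$ and with the kernel $f(\theta(x,y))$. Smoothness and the product $\langle f,g\rangle=\int fg\,\D x$ refer to functions on $M$. Functions and distributions on $M$ are real.

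The eigenvalues of $-\Delta$ are
\[
\lambda_n=n(n+2\rho),\qquad n\ge0,\qquad 2\rho=\alpha+\beta+1,
\]
where $\alpha=d/2-1$ and $\beta=\alpha,-\frac12,0,1,3$ in the five cases above. Thus $\rho\ge1/4$. The multiplicities $m_n$ tend to infinity at a polynomial rate. The projection $P_n$ onto the $n$-th eigenspace has kernel $m_nR_n$, where $R_n(\theta)=P_n^{(\alpha,\beta)}(\cos\theta)/P_n^{(\alpha,\beta)}(1)$. We have $|R_n|\le1$ and $\langle R_n,R_n\rangle=1/m_n$.

A zonal distribution expands as $f=\sum m_n\hat f_nR_n$ with $\hat f_n=\langle f,R_n\rangle$. Its coefficients grow at most polynomially, and they decrease rapidly exactly when $f$ is smooth. The convolution
\[
(f*g)(\theta(x,y))=\int_M f(\theta(x,z))\,g(\theta(z,y))\,\D z
\]
has coefficients $\hat f_n\hat g_n$. We let $\eta_\delta$ denote a smooth nonnegative zonal function of integral one supported in $B_\delta$.

A function $\varphi$ is \emph{positive definite on} a set $U\subset M$ if $\sum a_ia_j\varphi(\theta(x_i,x_j))\ge0$ for all finite systems of points $x_i\in U$ and reals $a_i$. Let $\Psi$ be the class of continuous $\psi\colon[0,\pi]\to\RR$ with $\psi(0)=1$ that are positive definite on $M$. By the theorem of Schoenberg \cite{schoenberg} and its extension \cite{gangolli}, these are the sums $\sum b_nR_n$ whose \emph{Schoenberg coefficients} $b_n=m_n\hat\psi_n$ are nonnegative and add up to one. The subclass $\Psi^c$ consists of the members that vanish on $[c,\pi]$. For $M=\SS^d$ these are the classes $\Psi_d$ and $\Psi_d^c$ of \cite{agp,gneiting}.

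For $\sigma\ge0$, let $\EE_\sigma$ be the space of entire functions $F(\lambda)$, real on $\RR$, such that for some $C$ and $p$
\begin{equation}\label{eq:type}
|F(s^2)|\le C(1+|s|)^pe^{\sigma|\im s|},\qquad s\in\mathbb{C}.
\end{equation}
We also use the variable $\xi$ defined by $\lambda=\xi^2-\rho^2$. Since $\xi$ lies within $\rho$ of $s$ or of $-s$, the bound \eqref{eq:type} may equally be written in terms of $\xi$.

The first two lemmas are classical in substance. The first is a Paley--Wiener theorem; compare \cite{koornwinder,os}.

\begin{lemma}\label{lem:pw}
Let $0\le\sigma<\pi$. For a real sequence $(a_n)$ of at most polynomial growth, the following are equivalent.
\begin{itemize}
\item[(a)] It is the coefficient sequence of a zonal distribution supported in $B_\sigma$.
\item[(b)] $\sum m_na_n\hat h_n=0$ for every smooth zonal $h$ vanishing near $B_\sigma$.
\item[(c)] There is $F\in\EE_\sigma$ with $F(\lambda_n)=a_n$ for all $n$.
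\end{itemize}
The function $F$ is unique.
\end{lemma}

\begin{proof}
Conditions (a) and (b) are equivalent because test functions can be averaged over the isometries fixing $o$. Assume (c). By the Paley--Wiener--Schwartz theorem, $F(s^2)$ is the cosine transform of an even distribution supported in $[-\sigma,\sigma]$. For $h$ as in (b), the smooth function $t\mapsto\sum m_n\hat h_n\cos(t\sqrt{\lambda_n})$ is the value at $o$ of the wave with initial data $(h,0)$. By finite propagation speed it vanishes near $[-\sigma,\sigma]$. Applying the distribution to it gives (b).

Conversely, let $f$ be a distribution as in (a). The function
\[
\phi_\lambda(\theta)={}_2F_1\bigl(\rho-\xi,\rho+\xi;\alpha+1;\sin^2(\theta/2)\bigr)
\]
is entire in $\lambda$, solves $-\Delta\phi_\lambda=\lambda\phi_\lambda$ for $\theta<\pi$, and equals $R_n$ for $\lambda=\lambda_n$. Its integral representation of Dirichlet--Mehler type \cite{gasper,koornwinder} gives $|\phi_\lambda(\theta)|\le Ce^{\theta|\im\xi|}$ on compact subintervals of $[0,\pi)$. By interior elliptic estimates, $F(\lambda)=\langle f,\phi_\lambda\rangle$ belongs to $\EE_{\sigma+\varepsilon}$ for every $\varepsilon>0$. The Paley--Wiener--Schwartz theorem then gives $F\in\EE_\sigma$. Uniqueness is Carlson's theorem, applied to $z\mapsto F(z(z+2\rho))$.
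\end{proof}

We shall use two consequences of (b). First, the conditions of the lemma survive pointwise limits of uniformly bounded sequences. Second, choosing $h$ with $\hat h_0=1$ and setting $\chi_n=m_n|\hat h_n|$, we obtain for each $\sigma<\pi$ a rapidly decreasing sequence such that
\begin{equation}\label{eq:gap}
|W(0)|\le\sum_{n\ge1}\chi_n|W(\lambda_n)|\qquad\text{for all }W\in\EE_\sigma .
\end{equation}

The second lemma is a form of the factorization that underlies \cite{egr,rudin}.

\begin{lemma}\label{lem:factor}
If $H\in\EE_{2r}$ is nonnegative on $[0,\infty)$, then $H=A_0^2+\lambda A_1^2$ with $A_0,A_1\in\EE_r$.
\end{lemma}

\begin{proof}
Assume $H\ne0$. By the Fej\'er--Riesz--Akhiezer theorem \cite[Section 7.5]{boas}, $H(s^2)=|G(s)|^2$ for real $s$, where $G$ has exponential type at most $r$ and no zeros in the open upper half-plane. As $H(s^2)$ is even, the function $G^\sharp(s)=\overline{G(-\bar s)}$ has the same zeros as $G$ and the same modulus on $\RR$. Hence $G^\sharp=e^{i(as+b)}G$ with $a,b$ real, and $G^{\sharp\sharp}=G$ forces $a=0$. After multiplying $G$ by $e^{ib/2}$ we have $G^\sharp=G$. This means that $G(s)=A_0(s^2)+isA_1(s^2)$ with $A_0,A_1$ entire and real on $\RR$. Since $G$ grows polynomially on $\RR$, the Phragm\'en--Lindel\"of principle gives $A_0,A_1\in\EE_r$.
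\end{proof}

The function $F\in\EE_c$ attached to a member of $\Psi^c$ is nonnegative at the eigenvalues, but it may be negative between them. The next lemma provides a multiplier that corrects the sign without changing the values at the eigenvalues.

\begin{lemma}\label{lem:sign}
Let $T=\{t_1<t_2<\cdots\}$ be an infinite set of nonnegative integers such that every difference $t_{j+1}-t_j$ is odd. There is $V\in\EE_\pi$ such that $V(\lambda_t)=1$ for $t\in T$, and such that the zeros of $V$ in $[0,\infty)$ are simple and are exactly the $\lambda_n$ with $n\notin T$.
\end{lemma}

\begin{proof}
Write $\rho=k_0+\kappa$ with $k_0$ an integer and $0\le\kappa<1$. Put $\xi_n=n+\rho$ and
\[
E(\lambda)=\frac1{\Gamma(\kappa+\xi)\Gamma(\kappa-\xi)}
=\frac{\sin\pi(\kappa-\xi)}{\pi}\,\frac{\Gamma(1-\kappa+\xi)}{\Gamma(\kappa+\xi)} .
\]
This is even and entire in $\xi$, and $E\in\EE_\pi$ by Stirling's formula. Its zeros in $\lambda\ge0$ are exactly the $\lambda_n$, and they are simple. With $k=n+k_0$,
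\[
\frac1{E'(\lambda_n)}=(-1)^{k+1}\gamma_n,\qquad
\gamma_n=\frac{2(k+\kappa)\Gamma(k+2\kappa)}{k!}>0 .
\]
The weights satisfy
\begin{equation}\label{eq:mono}
\frac{\gamma_{n+1}}{\gamma_n}=\frac{(k+1+\kappa)(k+2\kappa)}{(k+1)(k+\kappa)}\ge1,\qquad
\frac{\gamma_{n+1}/\xi_{n+1}^2}{\gamma_n/\xi_n^2}=\frac{(k+\kappa)(k+2\kappa)}{(k+1)(k+1+\kappa)}<1,
\end{equation}
and $\gamma_n/\xi_n^2\sim2n^{2\kappa-2}\to0$. Consider
\[
S(\lambda)=\sum_{j\ge1}\frac{(-1)^j\gamma_{t_j}}{\lambda-\lambda_{t_j}}
=-\sum_{j\ge1}(-1)^j\frac{\gamma_{t_j}}{\xi_{t_j}^2}
+\xi^2\sum_{j\ge1}(-1)^j\frac{\gamma_{t_j}}{\xi_{t_j}^2}\,\frac1{\xi^2-\xi_{t_j}^2}.
\]
The first series on the right converges by Leibniz's test. The second converges absolutely and locally uniformly away from its poles. It is bounded outside the disjoint discs $|\xi\pm\xi_n|<1/8$, because $2|\xi^2-\xi_n^2|^{-1}\le|\xi-\xi_n|^{-2}+|\xi+\xi_n|^{-2}$. So $ES$ is entire, and the maximum principle in the discs shows that $ES\in\EE_\pi$. The $t_j$ alternate in parity, so one of the two functions $V=\pm ES$ equals $1$ at every $\lambda_{t_j}$.

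It remains to show that $S(\lambda)\neq0$ when $\lambda\ge0$ is not a pole. Let $J\ge0$ be the number of poles to the left of $\lambda$. By \eqref{eq:mono}, the terms of the defining series with $j\le J$ alternate in sign and increase in modulus, and the last of them has sign $(-1)^J$. The terms with $j>J$ also alternate, and the first of them has sign $(-1)^J$. Their moduli
\[
\frac{\gamma_{t_j}}{\xi_{t_j}^2}\cdot\frac1{1-\xi^2/\xi_{t_j}^2}
\]
decrease strictly to zero, again by \eqref{eq:mono}. Hence $(-1)^JS(\lambda)>0$.
\end{proof}

\section{The root and extension problems and their solutions}\label{sec3}

\subsection{Statements of the problems}

We adopt a wide notion of root. A continuous kernel $K$ on $M$ is a \emph{moving average of radius $r$} if
\begin{equation}\label{eq:ma}
K(x,y)=\int_\Omega g(x,\omega)\,g(y,\omega)\,\D\mu(\omega),\qquad x,y\in M,
\end{equation}
where $\mu$ is a $\sigma$-finite measure, $g$ is jointly measurable, and each $g(\cdot,\omega)$ vanishes outside some closed ball of radius $r$. This covers countable sums of self-convolutions of scalar or vector valued kernels of radius $r$, isotropic or not. Complex roots are covered by separating real and imaginary parts.

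\begin{problem}
For $0<c<\pi$, find the least $r$ such that every member of $\Psi^c$ is a moving average of radius $r$.
\end{problem}

A positive answer to the question in \cite[Section 3]{ziegel} would give $r=c/2$.

\begin{problem}
For $0<r<\pi$, find the largest $c$ such that every continuous $\varphi$ that is positive definite on $B_r$, with $\varphi(0)=1$, agrees on $[0,c]$ with a member of $\Psi$.
\end{problem}

Here we regard $\varphi$ as a continuous function on $[0,\pi]$; its values beyond $2r$ do not enter the hypothesis. The analogue of Rudin's theorem would give $c=\min(2r,\pi)$.

The two problems are linked as follows. If $\varphi$ is continuous and positive definite on $B_r$, then it is positive definite on every ball of radius $r$. If moreover $\psi$ is a moving average of radius $r$, then
\begin{equation}\label{eq:pair}
\langle\varphi,\psi\rangle=\int_\Omega\iint\varphi(\theta(x,y))\,g(x,\omega)\,g(y,\omega)\,\D x\,\D y\,\D\mu(\omega)\ge0 .
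\end{equation}
Fubini's theorem applies because $\iint g^2\,\D x\,\D\mu=\psi(0)$.

\subsection{Main results}

For a zonal function $u$ we write $u_x=u(\theta(x,\cdot))$.

\begin{theorem}\label{th:root}
Let $0<c<\pi$, $r=(\pi+c)/2$ and $\psi\in\Psi^c$. There are zonal functions $u\in L^2(M)$ and $v\in H^1(M)$, supported in $B_r$, such that $\psi=u*u-\Delta(v*v)$, that is,
\begin{equation}\label{eq:root}
\psi(\theta(x,y))=\int_M\bigl(u_xu_y+\nabla v_x\cdot\nabla v_y\bigr)\,\D z,\qquad x,y\in M.
\end{equation}
In particular, $\psi$ is a moving average of radius $(\pi+c)/2$.
\end{theorem}

\begin{proof}
Consider the nonnegative sequences $(a_n)$ with $\sum m_na_n\le1$. They form a compact convex set for pointwise convergence. Let $\mathcal K$ consist of those of the form $a_n=F(\lambda_n)$ with $F\in\EE_c$. Let $\mathcal L$ consist of those of the form $a_n=H(\lambda_n)$ with $H\in\EE_{2r}$ and $H\ge0$ on $[0,\infty)$. Both sets are convex. We prove that $\mathcal K\subset\mathcal L$.

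\emph{Step 1: both sets are closed.} For $\mathcal K$ this follows from Lemma \ref{lem:pw}. Given a convergent sequence in $\mathcal L$, factor its members as $A_0^2+\lambda A_1^2$ by Lemma \ref{lem:factor}. Then $|A_0(\lambda_n)|\le1$ for $n\ge0$ and $|A_1(\lambda_n)|\le1$ for $n\ge1$. Since $r<\pi$, inequality \eqref{eq:gap} bounds $A_1(0)$ uniformly as well. Along a subsequence, the values of both factors converge at every eigenvalue. By Lemma \ref{lem:pw} the limits are again values of members of $\EE_r$. So the limit sequence lies in $\mathcal L$.

\emph{Step 2: the extreme points of $\mathcal K$.} Let $F\ne0$ represent an extreme point. We claim that every real zero of $F$ is simple and is an eigenvalue. If a real zero $z$ violates this, then $G=F/(\lambda-z)$ belongs to $\EE_c$ and satisfies $|G(\lambda_n)|\le CF(\lambda_n)$ for all $n$. Choose $b\in\RR$ with $\sum m_n(G-bF)(\lambda_n)=0$. For small $\varepsilon>0$, both functions $F\pm\varepsilon(G-bF)$ represent points of $\mathcal K$. Extremality and the uniqueness in Lemma \ref{lem:pw} give $G=bF$ identically, which is impossible.

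\emph{Step 3: correction of the sign.} For such an $F$, let $T=\{n:F(\lambda_n)>0\}$. This set is infinite, since otherwise $F\prod_{t\in T}(\lambda-\lambda_t)$ would be a nonzero member of $\EE_c$ vanishing at all eigenvalues. If $t<t'$ are consecutive elements of $T$, then by Step 2 the function $F$ changes sign exactly $t'-t-1$ times between two positive values. Hence $t'-t$ is odd.

Take $V$ from Lemma \ref{lem:sign} and put $H=FV\in\EE_{\pi+c}$. All zeros of $H$ in $[0,\infty)$ are double, and $H(\lambda_t)>0$ for $t\in T$. So $H\ge0$ on $[0,\infty)$. Also $H(\lambda_n)=F(\lambda_n)$ for every $n$. Thus $\mathcal L$, which contains $0$, contains all extreme points of $\mathcal K$. The Krein--Milman theorem gives $\mathcal K\subset\mathcal L$.

\emph{Step 4: conclusion.} The sequence $(\hat\psi_n)$ lies in $\mathcal K$. Therefore
\[
\hat\psi_n=A_0(\lambda_n)^2+\lambda_nA_1(\lambda_n)^2\qquad\text{with }A_0,A_1\in\EE_r .
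\]
By Lemma \ref{lem:pw}, the two factors are the coefficients of zonal distributions $u,v$ supported in $B_r$. As $\sum m_n\hat\psi_n=1$, we have $u\in L^2$ and $v\in H^1$, and \eqref{eq:root} is Parseval's identity. Expressing the gradient in a measurable orthonormal frame turns \eqref{eq:root} into \eqref{eq:ma}, with $\Omega=M\times\{0,\dots,d\}$.
\end{proof}

\begin{remark}
Let $F\in\EE_c$ interpolate the coefficients $\hat\psi_n$. If $F\ge0$ on $[0,\infty)$, Lemma \ref{lem:factor} gives \eqref{eq:root} with radius $c/2$. Conversely, if \eqref{eq:root} holds with some radius below $\pi/2$, then $F=A_0^2+\lambda A_1^2$ identically, by uniqueness, and so $F\ge0$ on $[0,\infty)$. Thus a representation \eqref{eq:root} exists either with the Euclidean radius $c/2$, or with no radius below $\pi/2$.
\end{remark}

\begin{remark}\label{rem:kriging}
On $\SS^d$, the last sentence of Theorem \ref{th:root} has an elementary proof, which is the simplest case of the chordal decomposition of \cite{ahmr}. Let $Z$ be a centred field with a continuous covariance, not necessarily isotropic, that vanishes at distances $\ge c$. Let $\Pi$ be the projection onto the closed span of the $Z(y)$ with $\theta(o,y)\le(\pi-c)/2$. Then $\Pi Z$ vanishes outside $B(o,(\pi+c)/2)$, and $Z-\Pi Z$ vanishes outside $B(-o,(\pi+c)/2)$. Mercer's theorem, applied to these two uncorrelated fields, gives \eqref{eq:ma}. This argument does not give the form \eqref{eq:root}. It also fails on projective spaces, where the complement of a ball is not a ball.
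\end{remark}

We now show that the radius is optimal. The proof produces at the same time the counterexamples for Problem 2.

\begin{theorem}\label{th:sharp}
Let $0<c<\pi$ and $0<r<(\pi+c)/2$. There are a smooth $\psi\in\Psi^c$ with all Schoenberg coefficients positive, and a smooth zonal $\varphi$ that is positive definite on $B_r$ with $\varphi(0)=1$, such that
\[
\langle\varphi,\psi\rangle<0 .
\]
Consequently $\psi$ is not a moving average of radius $r$, nor is any member of $\Psi$ uniformly close enough to it. If $r<\pi/2$, one function $\varphi$ serves for all $c\in(0,\pi)$.
\end{theorem}

\begin{proof}
If $r<\pi/2$, put $c'=0$. Otherwise choose $c'$ with $2r-\pi<c'<c$. In both cases $\sigma=2r-c'$ lies in $(0,\pi)$. Take $(\chi_n)$ as in \eqref{eq:gap} for this $\sigma$, and an even $N\ge2$ with $\sum_{n>N}\chi_n<1$.

\emph{Step 1: a function with prescribed zeros.} If $c'>0$, let $n_k=\lfloor2\pi k/c'\rfloor$ for $k\ge1$, so that $n_{k+1}\ge n_k+2$. Define
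\[
F(\lambda)=\prod_{n=1}^N\Bigl(1-\frac{\lambda}{\lambda_n}\Bigr)
\prod_{k:\,n_k>N}\Bigl(1-\frac{\lambda}{\lambda_{n_k}}\Bigr)\Bigl(1-\frac{\lambda}{\lambda_{n_k+1}}\Bigr),
\]
omitting the second product if $c'=0$. The zeros are simple and form pairs of adjacent eigenvalues. Hence $F(0)=1$ and $F(\lambda_n)\ge0$ for all $n$. We claim that, for some $C$ and $p$,
\begin{equation}\label{eq:two}
C^{-1}|s|^{-p}e^{c'|\im s|}\le|F(s^2)|\le C|s|^pe^{c'|\im s|},\qquad|\im s|\ge1 .
\end{equation}
This is clear for $c'=0$. For $c'>0$, compare with $F_0(s)=\sin^2(c's/2)/(c's/2)^2$. Since $\sqrt{\lambda_n}=n+O(1)$, the counting functions of the positive zeros of $F(s^2)$ and $F_0(s)$ differ by a bounded function $D(t)$ that vanishes near $0$. Integration by parts gives
\[
\log\Bigl|\frac{F(s^2)}{F_0(s)}\Bigr|
=-\operatorname{Re}\int_0^\infty D(t)\Bigl(\frac1{t-s}+\frac1{t+s}-\frac2t\Bigr)\D t .
\]
For $|\im s|\ge1$, the range $t\le2|s|$ contributes $O(\log(2+|s|))$ and the rest contributes $O(1)$. This proves \eqref{eq:two}.

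An entire function of finite order that satisfies \eqref{eq:type} for $|\im s|\ge1$ satisfies it everywhere, by the Phragm\'en--Lindel\"of principle in the strip. So $F\in\EE_{c'}$.

\emph{Step 2: no $A\in\EE_r$ satisfies $A(0)=1$ and $A(\lambda_n)^2\le F(\lambda_n)$ for all $n$.} Such an $A$ would vanish at every zero of $F$. Then $W=A^2/F$ would be entire of finite order, and would still vanish at those zeros. By \eqref{eq:two}, $W\in\EE_\sigma$. Now $W(0)=1$, $W(\lambda_n)=0$ for $1\le n\le N$, and $0\le W(\lambda_n)\le1$ for all $n$. This contradicts \eqref{eq:gap} and the choice of $N$.

\emph{Step 3: construction of $\varphi$.} Give the space of zonal distributions its weak topology. The distributions $f$ with $\hat f_0=1$ and $\hat f_n^2\le F(\lambda_n)$ for $n\ge1$ form a compact convex set, since the bounds grow at most polynomially. By Step 2 and Lemma \ref{lem:pw}, this set is disjoint from the closed subspace of distributions supported in $B_r$. The Hahn--Banach theorem gives a smooth zonal function $h=\sum h_nR_n$ that annihilates the subspace and is positive on the compact set. After normalization, this says that
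\[
h=0\ \text{on }B_r,\qquad h_0=1,\qquad\sum_{n\ge1}|h_n|\sqrt{F(\lambda_n)}<1 .
\]
Put $w_n=\sqrt{F(\lambda_n)}+\varepsilon$, with $\varepsilon>0$ so small that $q=\sum_{n\ge1}|h_n|w_n<1$. The function
\[
\varphi=-1+\sum_{n\ge1}\frac{|h_n|}{w_n}R_n
\]
is smooth. Take points $x_i\in B_r$ and reals $a_i$, and set $y_n=\sum_ia_iR_n(\theta(o,x_i))$. The Cauchy--Schwarz inequality for the positive definite kernel $R_n$ gives
\[
y_n^2\le\sum_{i,j}a_ia_jR_n(\theta(x_i,x_j)).
\]
Since $h$ vanishes at the $x_i$, we have $y_0=-\sum_{n\ge1}h_ny_n$. Therefore
\[
\Bigl(\sum_ia_i\Bigr)^2=y_0^2\le q\sum_{n\ge1}\frac{|h_n|}{w_n}y_n^2\le q\sum_{i,j}a_ia_j\bigl(\varphi(\theta(x_i,x_j))+1\bigr).
\]
As $0<q<1$, the function $\varphi$ is positive definite on $B_r$, and $\varphi(0)>0$.

\emph{Step 4: construction of $\psi$.} Let $\eta=\eta_\delta$ with $c'+2\delta\le c$, and put $f=\sum m_nF(\lambda_n)\hat\eta_n^2R_n$. This function is smooth and positive definite, and it is supported in $B_c$ by Lemma \ref{lem:pw}. Since $\hat\eta_0=1$ and $|\hat\eta_n|\le1$,
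\[
\langle\varphi,f\rangle=-1+\sum_{n\ge1}\frac{|h_n|}{w_n}F(\lambda_n)\hat\eta_n^2\le-1+q<0 .
\]
Add to $f$ a series $\sum_j\varepsilon_j\,\eta_{\delta_j}*\eta_{\delta_j}$, where $\delta_j\le c/2$ tends to $0$. If the $\varepsilon_j>0$ are small enough, smoothness and the strict inequality persist, and all coefficients become positive. Normalizing both functions at the origin gives $\psi$ and $\varphi$.

The assertion on moving averages follows from \eqref{eq:pair}. For $r<\pi/2$, Steps 1--3 do not involve $c$.
\end{proof}

The answer to Problem 1 is therefore $(\pi+c)/2$. The next theorem shows that the answer to Problem 2 is $\max(2r-\pi,0)$.

\begin{theorem}\label{th:ext}
Let $0<r<\pi$, and consider continuous functions $\varphi$ that are positive definite on $B_r$ and satisfy $\varphi(0)=1$.
\begin{itemize}
\item[{\rm(i)}] If $r>\pi/2$, every such $\varphi$ agrees on $[0,2r-\pi]$ with a member of $\Psi$.
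\item[{\rm(ii)}] If $\max(2r-\pi,0)<c<\pi$, there is a smooth such $\varphi$ that agrees on $[0,c]$ with no member of $\Psi$.
\item[{\rm(iii)}] If $r<\pi/2$, there is a smooth such $\varphi$ that agrees with no member of $\Psi$ on any neighbourhood of the origin.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), put $c=2r-\pi$. Let $\mathcal C$ be the set of restrictions to $B_c$ of the sums $\sum b_nR_n$ with $b_n\ge0$ and $\sum b_n\le1$. It is convex, and it is compact in $L^2(B_c)$ because $\|R_n\|_2\to0$. Suppose that the restriction of $\varphi$ is not in $\mathcal C$. Then there is a zonal $g\in L^2$, supported in $B_c$, with
\[
\langle g,\varphi\rangle>a:=\max\bigl(0,\sup_n\hat g_n\bigr).
\]
Both sides are continuous in $g$ for the $L^1$ norm, so we may assume that $g$ is supported in $B_{c'}$ with $c'<c$.

For $2\delta\le c-c'$, the smooth function
\[
f_\delta=a\,\eta_\delta*\eta_\delta-g*\eta_\delta*\eta_\delta
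\]
has nonnegative coefficients and is supported in $B_c$. Since $(\pi+c)/2=r$, Theorem \ref{th:root} and \eqref{eq:pair} give $\langle\varphi,f_\delta\rangle\ge0$. Letting $\delta\to0$ yields $a\ge\langle g,\varphi\rangle$, a contradiction. Hence $\varphi=\sum b_nR_n$ almost everywhere on $[0,c]$, and everywhere on $[0,c]$ by continuity. Evaluation at $0$ gives $\sum b_n=1$.

For (ii) and (iii), take $\varphi$ and $\psi$ from Theorem \ref{th:sharp}. If $\widetilde\psi\in\Psi$ agreed with $\varphi$ on $[0,c]$, then $\langle\varphi,\psi\rangle=\langle\widetilde\psi,\psi\rangle\ge0$ by Parseval's identity, which is false. For $r<\pi/2$ this applies to the same $\varphi$ for every $c$.
\end{proof}

\section{On local constructions of random fields and the cap model}\label{sec4}

\subsection{Nonlinear local rules}

By a \emph{noise} on $M$ we mean a family of $\sigma$-fields $\mathcal F_U$, indexed by Borel sets, such that $\mathcal F_{U\cup U'}=\mathcal F_U\vee\mathcal F_{U'}$, and such that $\mathcal F_U$ and $\mathcal F_{U'}$ are independent when $U\cap U'=\emptyset$. White noises and marked Poisson processes generate examples. A square integrable random field $Z$ is \emph{$r$-local} if, for some noise, each $Z(x)$ is measurable with respect to $\mathcal F_{B(x,r)}$. The rule that produces $Z(x)$ need not be linear or invariant under isometries.

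\begin{proposition}
Let $0<c<\pi$ and $r>0$. Every member of $\Psi^c$ is the covariance of an $r$-local field if and only if $r\ge(\pi+c)/2$. In that case the field can be taken Gaussian.
\end{proposition}

\begin{proof}
For sufficiency, take $u,v$ from Theorem \ref{th:root}. Integrate $u_x$ against a scalar white noise, integrate $\nabla v_x$ against an independent tangent white noise, and add the results.

Conversely, let $Z$ be a centred $r$-local field with continuous covariance. Partition $M$ into Borel sets $U_1,\dots,U_J$ of diameter at most $\varepsilon$. Let $\mathcal G_j=\mathcal F_{U_1\cup\dots\cup U_j}$, with $\mathcal G_0$ trivial, and put
\[
Z_j(x)=\mathbb E[Z(x)\mid\mathcal G_j]-\mathbb E[Z(x)\mid\mathcal G_{j-1}].
\]
The fields $Z_j$ are mutually uncorrelated and continuous in mean square, and their sum is $Z$. If $B(x,r)$ misses $U_j$, then $\mathcal F_{U_j}$ is independent of $\sigma(Z(x))\vee\mathcal G_{j-1}$, so $Z_j(x)=0$. Thus $Z_j$ vanishes outside a ball of radius $r+\varepsilon$. By Mercer's theorem, the covariance of $Z$ is a moving average of radius $r+\varepsilon$. If $r<(\pi+c)/2$, choose $\varepsilon$ with $r+\varepsilon<(\pi+c)/2$ and apply Theorem \ref{th:sharp}.
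\end{proof}

\subsection{A perturbation of the cap model}

Theorem \ref{th:sharp} makes no claim about the sign of $\psi$. On spheres, the obstruction below the hemisphere already occurs for explicit nonnegative functions, arbitrarily close to the self-convolution of the indicator of a cap \cite{estrade,ziegel}.

Let $M=\SS^d$ and $n\ge2$. Let $\theta_n$ be the first positive zero of $R_n'$, let $B=B_{\theta_n}$, and put
\[
h=\Bigl(\frac{R_n}{R_n(\theta_n)}-1\Bigr)\one_B,\qquad
f_n=\one_B*\Bigl(\one_B-\frac{\lambda_{n+1}-\lambda_n}{\lambda_n}\,h\Bigr).
\]

\begin{proposition}
The function $f_n$ is continuous and positive definite on $\SS^d$, and it vanishes beyond $2\theta_n=O(1/n)$. As $n\to\infty$,
\[
f_n=\bigl(1+O(1/n)\bigr)\,\one_B*\one_B
\]
uniformly, so $f_n\ge0$ for large $n$. For each $r<\pi/2$ and all $n$ sufficiently large in terms of $r$ and $d$, the function $f_n$ is not a moving average of radius $r$.
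\end{proposition}

\begin{proof}
Both $h$ and $h'$ vanish on the boundary of $B$, so $(-\Delta-\lambda_n)h=\lambda_n\one_B$. Hence the coefficients of $\lambda_n^2f_n$ are
\[
Q(\lambda_k)\,\hat h_k^2\ge0,\qquad\text{where }Q(\lambda)=(\lambda-\lambda_n)(\lambda-\lambda_{n+1}).
\]
The Mehler--Heine formula \cite[Theorem 8.1.1]{szego} states that, for fixed $j$, the function $R_{n+j}(s/n)$ tends to $\Gamma(d/2)(2/s)^{d/2-1}J_{d/2-1}(s)$ locally uniformly in $s\in\mathbb C$. So $n\theta_n$ tends to the first positive zero of $J_{d/2}$, and $R_n(\theta_n)$ has a nonzero limit. Thus $h$ is bounded uniformly in $n$, and all assertions but the last follow.

Moreover $\int_BR_n=0$, so $\hat h_n=R_n(\theta_n)^{-1}\int_BR_n^2$ is comparable in modulus to the measure of $B$. Therefore
\begin{equation}\label{eq:flat}
\sup_k|\hat h_k/\hat h_n|\le C,\qquad\hat h_{n+j}/\hat h_n\to1\quad\text{for each fixed }j\in\mathbb Z.
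\end{equation}

Suppose that $\lambda_n^2f_n$ has a representation \eqref{eq:ma} of radius $r<\pi/2$ for infinitely many $n$. For $g\in L^2$ supported in $B_r$, define
\[
H_g(\lambda)=\iint\phi_\lambda(\theta(x,y))\,g(x)\,g(y)\,\D x\,\D y .
\]
Then $H_g\in\EE_{2r}$ and $H_g(\lambda_k)=\|P_kg\|_2^2/m_k$. After enlarging $r$ slightly, we may assume that the balls in \eqref{eq:ma} have their centres in a finite set. Rotating each of them to $B_r$, we get a measurable family $g_\omega$, supported in $B_r$, with
\[
\int H_{g_\omega}(\lambda_k)\,\D\mu(\omega)=Q(\lambda_k)\,\hat h_k^2,\qquad k\ge0.
\]
In particular $P_ng_\omega=P_{n+1}g_\omega=0$ for almost every $\omega$.

Fix such a $g=g_\omega$. In polar coordinates about $o$, let $g^\flat$ be the part of $g$ of angular degree less than $n$. This projection preserves support in $B_r$ and commutes with every $P_k$. Spherical harmonics of degree $k$ have angular degrees at most $k$. Hence $\|P_kg^\flat\|_2\le\|P_kg\|_2$, with equality for $k<n$.

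For $l\in\{n,n+1\}$, the function $p=\sum_{k\ne l}P_kg^\flat/(\lambda_k-\lambda_l)$ solves $(-\Delta-\lambda_l)p=g^\flat$. On the cap $\theta>r$, each angular component of $p$ satisfies an ordinary differential equation whose solutions bounded at $\theta=\pi$ form a one-dimensional space. Since the angular degree is less than $l$, that space is spanned by the radial factor of a spherical harmonic of degree $l$. Subtracting a spherical harmonic of degree $l$, we can thus arrange that $p$ is supported in $B_r$. By uniqueness, $H_{g^\flat}=(\lambda-\lambda_l)^2H_p$. It follows that $H_{g^\flat}/Q$ belongs to $\EE_{2r}$ and vanishes at $\lambda_n$ and $\lambda_{n+1}$.

The values of this quotient at the eigenvalues are nonnegative. Integrate them over $\omega$ and divide by $\hat h_n^2$. The resulting sequence is bounded, by \eqref{eq:flat}, so Fubini's theorem preserves condition (b) of Lemma \ref{lem:pw}. We obtain $W_n\in\EE_{2r}$ with
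\[
W_n(\lambda_k)=(\hat h_k/\hat h_n)^2\quad(k<n),\qquad W_n(\lambda_n)=0,\qquad0\le W_n(\lambda_k)\le C^2\quad(k\ge0).
\]
Finally, put
\[
w_n(z)=W_n\bigl((z+n)(z+n+d-1)\bigr)\prod_{i=1}^{d-2}\frac{z+n+i}{n}.
\]
At an integer $z$, either the argument of $W_n$ is an eigenvalue or the product vanishes. So $|w_n(z)|\le C'(1+|z|)^{d-2}$ on $\mathbb Z$, uniformly in $n$. By the Paley--Wiener--Schwartz theorem, these values are the Fourier coefficients of a distribution on the circle supported in the arc $[-2r,2r]$. The same holds for a pointwise limit $w$ along a subsequence. Hence $w$ extends to an entire function of exponential type at most $2r<\pi$. By \eqref{eq:flat} it equals $1$ at all negative integers, so it is identically $1$ by Carlson's theorem. But $w(0)=0$, a contradiction.
\end{proof}

\end{document}
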